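\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{assumption}[teo]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Competition for an exclusive Agent without upper gaps]{Competition for an Exclusive Agent without upper gaps: all pure and mixed Nash equilibria for any number of Principals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brice\~no-Arias, Hern\'andez-Santib\'a\~nez and Moreno-Garrido characterized the pure Nash equilibria of a game in which two Principals compete for one Agent under moral hazard. Their theorem assumes that contracts have a positive upper gap, which can fail at every utility level when the Agent has exponential utility. We show that this assumption can be dropped as soon as the contract set allows profit sharing and the Agent has an optimal action for every contract. Under uniform integrability of the outcomes, we then characterize all mixed equilibria, for any number of heterogeneous Principals and any tie-breaking bias. Either the Agent's utility is deterministic and at most one Principal makes a profit, or every Principal makes a profit and all offer distributions come from one scalar functional equation. If the individual contracting problems have solutions, equilibria of the first kind exist for every bias. For utility functions with regular tails, we give a necessary and sufficient condition for equilibria of the second kind to exist, and we prove that they form exactly a one-parameter family.
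\end{abstract}

\maketitle

\section{Introduction}

\textbf{The Principal-Agent problem.} A Principal (she) owns a random outcome $X$ whose law depends on a hidden action $a\in A$ of an Agent (he). She pays him a wage $\xi=w(X)$. He values it through a utility function $u$ and bears a cost $c(a)$. A risk-neutral Principal who must grant him the expected utility $R$ solves
\begin{equation}\label{e:P}\tag{$P$}
\begin{array}{cl}
\displaystyle\operatorname*{maximize}_{(\xi,a)\in\Xi\times A} & \E^a[X-\xi]\\[2mm]
\text{subject to} & \E^a[u(\xi)-c(a)]\ge R,\qquad a\in\displaystyle\argmax_{b\in A}\E^b[u(\xi)-c(b)];
\end{array}
\end{equation}
see \cite{Hol,GH}. We write $V(R)$ for the value of \eqref{e:P} and $S(R)$ for its set of solutions.

\subsection*{Several Principals in competition}
In the model of \cite{BHM}, two Principals make simultaneous offers. The Agent takes the better one and breaks ties according to a fixed bias. The main result of that paper, \cite[Theorem~2.6]{BHM}, describes the pure equilibria through the two problems \eqref{e:P}.

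That theorem rests on the following way of outbidding a rival: add a constant $\delta>0$ to the utility $u(\xi)$ in every state. This is possible only if $u(\xi)$ stays away from $\sup u$, which is the \emph{upper-gap} assumption. With exponential utility, it excludes every unbounded wage. The theorem also leaves open what happens when no pure equilibrium exists. This is a common situation: if the two Principals break even at different utility levels, a pure equilibrium requires the stronger one to win all ties.

We improve the theorem in three ways.
\begin{enumerate}[leftmargin=*]
\item \emph{The upper gap is not needed.} We outbid by giving the Agent a small share of the profit, measured in utility units. This yields the characterization of pure equilibria whenever such contracts are admissible and the Agent's problem is solvable (Theorem~\ref{t:pure}). Without solvability the characterization can fail (Section~\ref{s:counter}).
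\item \emph{All mixed equilibria.} For $n\ge2$ Principals and any bias, Theorem~\ref{t:main} gives necessary and sufficient conditions for equilibrium. There are exactly two types, which we call \emph{competitive} and \emph{dispersed}. In a dispersed equilibrium every Principal has a positive payoff, however weak she is.
\item \emph{Existence and uniqueness.} If the problems \eqref{e:P} have solutions, competitive equilibria exist for every bias (Proposition~\ref{p:comp}). Under a regularity condition on the tails of the Agent's utility functions $u_1,\dots,u_n$, dispersed equilibria exist if and only if
\[
\lim_{R\to-\infty}\frac{|u_i^{-1}(R)|^{n-1}}{\prod_{j=1}^n|u_j^{-1}(R)|}=0\quad\text{for every }i.
\]
The offer distributions are then uniquely determined by the upper end of their supports (Theorem~\ref{t:disp}).
\end{enumerate}

\subsection*{Related literature}
Competition for an exclusive agent under moral hazard and adverse selection is studied in \cite{BiMe}. For pure equilibria, the passage from two to $n$ Principals is routine and is anticipated in \cite{BHM}.

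Our perturbation is inspired by the profit-participation argument of \cite{MP} and by \cite{DRT}, where a contract for a risk-neutral agent is mixed with a linear one to restore incentive compatibility. We use an implicit version that applies to any concave utility.

Describing offers by the utility they deliver, as in \cite{AV}, turns the game into a Bertrand game with asymmetric nonlinear profit functions. Blume \cite{Blu} showed that a losing firm can sustain an equilibrium by randomizing, and we use his idea in Proposition~\ref{p:comp}; see also \cite{Kar,DN}. For identical firms, Baye and Morgan \cite{BM99} and Kaplan and Wettstein \cite{KW} found mixed equilibria with positive profits when monopoly profit is unbounded. Conditions that exclude positive profits are given in \cite{BM02,JS,XZZ}. Our dispersed equilibria are of the Baye--Morgan type, and for two Principals their formula is a direct adaptation of the symmetric one. With three or more heterogeneous players, the supports may differ and such equilibria may fail to exist. We know of no earlier classification, existence criterion or uniqueness theorem in that case.

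Our approximation scheme selects the active players through a one-dimensional fixed point, in the spirit of Siegel's algorithm for all-pay contests \cite{Sie}. In his setting the construction starts from a lowest score and known payoffs. Here there is no lowest offer, and the payoffs are unknown.

\subsection*{Overview of the paper}
Section~\ref{s:model} contains the model, the characterizations, the existence and uniqueness results, and a convergent scheme. Section~\ref{s:ex} gives examples and Section~\ref{s:concl} concludes. Appendix~\ref{s:app} proves that the value function of \eqref{e:P} is continuous.

\section{The game and its equilibria}\label{s:model}

There are $n\ge2$ Principals $P_1,\dots,P_n$. Each $P_i$ has an outcome $X_i$, a set of actions $A_i$ and a set $\Xi_i$ of contracts $\xi=w(X_i)$. The cost $c_i\colon A_i\to\R$ attains its minimum $\underline c_i$ at some $\underline a_i$. The utility $u_i\colon\R\to\R$ is strictly increasing, concave and differentiable, so that $u_i'>0$ and $u_i(-\infty)=-\infty$. The variables $X_i$, $\xi$ and $u_i(\xi)$ are integrable under every $\P^a$. We set
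\[
U_i(\xi,a)=\E^a[u_i(\xi)-c_i(a)],\qquad W_i(\xi,a)=\E^a[X_i-\xi],\qquad
\Sigma_i=\Big\{(\xi,a):a\in\argmax_{b\in A_i}U_i(\xi,b)\Big\}.
\]
An element $s\in\Sigma_i$ is an \emph{offer}, with \emph{level} $U_i(s)$ and \emph{profit} $W_i(s)$. Let $V_i$ and $S_i$ be the value and the solution set of \eqref{e:P} for $P_i$, with $\sup\emptyset=-\infty$, and put $v_i=\max\{V_i,0\}$.

We assume that $\Xi_i$ contains the constants and is stable under $\xi\mapsto u_i^{-1}(u_i(\xi)-h)$ for $h>0$, an operation used throughout \cite{BHM}. It preserves the Agent's optimal actions, decreases the level by $h$ and strictly increases the profit. We call it \emph{lowering} an offer. In particular, every element of $S_i(R)$ has level exactly $R$.

The Principals choose offers simultaneously. If $I$ is the set of those whose level is highest, the Agent works for $P_i$ with probability $\gamma_i(I)$. The \emph{bias} $\gamma(I)$ is an arbitrary probability vector carried by $I$. The payoff of $P_i$ is $\gamma_i(I)W_i(s_i)$. For $n=2$ this is the game of \cite{BHM}.

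For $\xi\in\Xi_i$, $m\ge0$ and $\delta>0$, define the \emph{profit-sharing contract} $\xi^\delta$ pointwise by
\begin{equation}\label{e:share}
u_i(\xi^\delta)=u_i(\xi)+\delta\,(X_i+m-\xi^\delta).
\end{equation}
The map $x\mapsto u_i(x)+\delta x$ is an increasing bijection of $\R$, even if $u_i$ is bounded above. Hence $\xi^\delta$ is well defined. Evaluating this map at $\xi$ and at $X_i+m$ shows that $\xi^\delta$ lies between these two values.

\begin{assumption}\label{a:main}
For every $i$:
\begin{enumerate}[label=(\roman*)]
\item $\Xi_i$ is stable under \eqref{e:share}, and $U_i(\xi,\cdot)$ has a maximizer for every $\xi\in\Xi_i$;
\item $\sup_{a\in A_i}\E^a[(X_i-k)^+]\to0$ as $k\to+\infty$.
\end{enumerate}
\end{assumption}

\begin{rem}\label{r:dom}
Suppose that $A_i$ is compact, $c_i$ is continuous, and $X_i$ has a density $f(x,a)\le g(x)$ with respect to some reference measure. Suppose also that $f$ is continuous in $a$ and $\int(1+|x|+|u_i(x)|)g<\infty$. Let $\Xi_i$ consist of all $w(X_i)$ with $\int(|w|+|u_i(w)|)g<\infty$. Then all the above requirements hold. Stability under lowering holds because $u_i^{-1}$ is Lipschitz near $-\infty$. Stability under \eqref{e:share} holds because $\xi^\delta$ lies between $\xi$ and $X_i+m$. The remaining conditions follow by dominated convergence.
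\end{rem}

\subsection{Characterization of pure and mixed equilibria}

We say that $P_i$ \emph{can outbid} the level $R$ if, for every offer $s$ of level $R$ and positive profit and every $\varepsilon>0$, she has an offer of level greater than $R$ and profit greater than $W_i(s)-\varepsilon$. The upper-gap condition $(H_i')$ of \cite{BHM} asks that $\operatorname{ess\,sup}u_i(\xi)<\sup u_i$ for all offers of level $R$. It gives this property through \cite[Lemma~A.1]{BHM}. The next lemma gives the property without any gap.

\begin{lem}\label{l:share}
Suppose that Assumption~\ref{a:main}(i) holds. Let $(\xi,a)\in\Sigma_i$ and let $b$ be an optimal action for $\xi^\delta$. Then
\begin{equation}\label{e:gain}
U_i(\xi^\delta,b)\ge U_i(\xi,a)+\delta\big(W_i(\xi^\delta,a)+m\big),\qquad W_i(\xi^\delta,b)\ge W_i(\xi^\delta,a).
\end{equation}
Moreover, $W_i(\xi^\delta,a)\to W_i(\xi,a)$ as $\delta\downarrow0$. In particular, $P_i$ can outbid every level.
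\end{lem}

\begin{proof}
By \eqref{e:share}, $U_i(\xi^\delta,e)=U_i(\xi,e)+\delta(W_i(\xi^\delta,e)+m)$ for every action $e$. The first inequality is therefore $U_i(\xi^\delta,b)\ge U_i(\xi^\delta,a)$. Combining it with $U_i(\xi,b)\le U_i(\xi,a)$ gives the second.

Since $\xi^\delta$ lies between $\xi$ and $X_i+m$, we have $|u_i(\xi^\delta)-u_i(\xi)|\le\delta|X_i+m-\xi|$. Thus $\xi^\delta\to\xi$ pointwise, and dominated convergence applies. For the last claim, take $m=0$ and $\delta$ small.
\end{proof}

\begin{teo}\label{t:pure}
Let $(s_1,\dots,s_n)$ be a profile of offers, let $R_0$ be its highest level, and let $I=\{i:U_i(s_i)=R_0\}$. Suppose that every Principal can outbid $R_0$, as is the case under Assumption~\ref{a:main}(i). Then the profile is a Nash equilibrium if and only if $|I|\ge2$ and, for every $i$,
\begin{equation}\label{e:pure}
\gamma_i(I)>0\ \Rightarrow\ \big[s_i\in S_i(R_0)\text{ and }V_i(R_0)\ge0\big],\qquad\quad
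\gamma_i(I)<1\ \Rightarrow\ V_i(R_0)\le0.
\end{equation}
\end{teo}

\begin{proof}
Consider an equilibrium. If $I=\{i\}$, then $P_i$ gains by lowering her offer slightly, so $|I|\ge2$. Let $\pi_i=\gamma_i(I)W_i(s_i)$. Lowering her offer gives $P_i$ the payoff $0$, and every offer of level greater than $R_0$ is accepted. As she can outbid $R_0$, we get $\pi_i\ge v_i(R_0)\geq0$. If $\gamma_i(I)>0$, it follows that $W_i(s_i)\ge0$ and
\[
V_i(R_0)\ge W_i(s_i)\ge\pi_i\ge V_i(R_0).
\]
This proves the first implication. It also shows that $\pi_i=0$ when $0<\gamma_i(I)<1$. Since $\pi_i=0$ when $\gamma_i(I)=0$ as well, the second implication follows.

Conversely, \eqref{e:pure} says that $P_i$ earns $v_i(R_0)$. As $|I|\ge2$, one of her rivals offers $R_0$, so no deviation earns more.
\end{proof}

\begin{rem}
For $n=2$, condition \eqref{e:pure} is a rewriting of condition (ii) in \cite[Theorem~2.6]{BHM}. Theorem~\ref{t:pure} thus contains that result, and shows that it remains true when $(H_1')$ and $(H_2')$ are replaced by Assumption~\ref{a:main}(i).
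\end{rem}

Assumption~\ref{a:main} is in force for the rest of Section~\ref{s:model}. Put $\bar R_i=\sup u_i-\underline c_i$. The following result is proved in Appendix~\ref{s:app}.

\begin{prop}\label{p:V}
The levels of the offers of $P_i$ fill the interval $]-\infty,\bar R_i[$. The function $V_i$ is a continuous, strictly decreasing bijection from this interval onto $\R$, and $V_i(R)=-u_i^{-1}(R)+O(1)$ as $R\to-\infty$.
\end{prop}

In particular, the jump across zero pictured in \cite[Figure~1]{BHM} cannot occur. Each $V_i$ has a unique zero $\rho_i<\bar R_i$, and we number the Principals so that
\[
\rho_1\ge\rho_2\ge\dots\ge\rho_n.
\]
The function $v_i$ is continuous on $\R$, strictly decreasing up to $\rho_i$, and zero from there on.

A \emph{mixed strategy} is a probability measure $\mu_i$ on $\Sigma_i$, endowed with the $\sigma$-field generated by $(U_i,W_i)$. Offers are drawn independently. Let $F_i$ be the distribution function of the level of $P_i$, and let $G_i=\prod_{j\ne i}F_j$. The probability $q_i(R)$ that an offer of level $R$ by $P_i$ is accepted satisfies $G_i(R-)\le q_i(R)\le G_i(R)$. The profile $\mu$ is a \emph{Nash equilibrium} if, for every $i$, $\mu_i$-almost every offer attains
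\[
\pi_i:=\sup_{s\in\Sigma_i}q_i(U_i(s))\,W_i(s).
\]

\begin{lem}\label{l:br}
For every profile, $\pi_i=\sup_{R\in\R}G_i(R)v_i(R)$. In an equilibrium with $\pi_i>0$, almost every offer $s_i$, of level $R$, satisfies
\[
s_i\in S_i(R),\qquad G_i(R)v_i(R)=\pi_i,\qquad q_i(R)=G_i(R).
\]
In particular, two Principals with positive payoffs tie at the highest level with probability zero.
\end{lem}

\begin{proof}
An offer $s$ of level $R$ satisfies $q_i(R)W_i(s)\le G_i(R)v_i(R)$. Conversely, let $R<R'<\rho_i$. Offers of level at least $R'$ are accepted with probability at least $G_i(R)$, so $\pi_i\ge G_i(R)v_i(R')\geq0$. Letting $R'\downarrow R$ proves the formula.

If $\pi_i>0$, equality in $q_i(R)W_i(s)\le G_i(R)v_i(R)\le\pi_i$ forces the three stated properties. The last of them means that $P_i$ is almost surely chosen whenever her level is among the highest. This cannot hold for two Principals who tie with positive probability.
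\end{proof}

We now introduce the equation that governs dispersed equilibria.

\begin{definition}
Let $T\in\R$. A \emph{solution of \eqref{e:E}} is a continuous, strictly increasing function $\Phi\colon]-\infty,T]\to\,]0,\infty[$ such that $\Phi v_i\to0$ at $-\infty$ for every $i$ and
\begin{equation}\label{e:E}\tag{$E_T$}
\Phi(R)=\prod_{i=1}^nM_i(R)\quad\text{for all }R\le T,\qquad\text{where }M_i(R):=\max_{r\le R}\Phi(r)v_i(r).
\end{equation}
The index $i$ is \emph{active} at $R$ if $M_i(R)=\Phi(R)v_i(R)$.
\end{definition}

Each $M_i$ is continuous, positive and nondecreasing, and tends to $0$ at $-\infty$. It is constant near every point where $i$ is not active. Moreover,
\begin{equation}\label{e:slack}
v_i(R)\prod_{j\ne i}M_j(R)\le1,\quad\text{with equality if and only if $i$ is active at $R$.}
\end{equation}

\begin{lem}\label{l:two}
For a solution of \eqref{e:E}, at least two indices are active at every $R\le T$. In particular, $T<\rho_2$.
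\end{lem}

\begin{proof}
Suppose that no $j\ne i$ is active at $R$. Then $\prod_{j\ne i}M_j$ is constant on some interval $[R-\varepsilon,R]$. Since $\Phi$ is strictly increasing, so is $M_i$ on this interval, and hence $i$ is active at $R$. But then $v_i(R-\varepsilon)>v_i(R)>0$, which contradicts \eqref{e:slack} at $R-\varepsilon$. Finally, an index active at $T$ has $v_i(T)>0$, and there are two of them.
\end{proof}

We can now state the main result.

\begin{teo}\label{t:main}
Under Assumption~\ref{a:main}, a mixed profile is a Nash equilibrium if and only if one of the following holds.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \emph{(Competitive equilibrium.)} The highest level is almost surely equal to a constant $R_0$. For every $i$, writing $p_i$ for the probability that $P_i$ hires the Agent:
\begin{enumerate}[label=(\alph*)]
\item if $p_i>0$, then $V_i(R_0)\ge0$ and almost every offer of $P_i$ of level $R_0$ lies in $S_i(R_0)$;
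\item if $p_i<1$, then $V_i(R_0)\le0$;
\item $G_i(R)v_i(R)\le v_i(R_0)$ for all $R<R_0$.
\end{enumerate}
\item \emph{(Dispersed equilibrium.)} There are $T<\rho_2$ and a solution $\Phi$ of \eqref{e:E} such that, for every $i$,
\begin{equation}\label{e:F}
F_i(R)=\frac{M_i(\min\{R,T\})}{M_i(T)}\quad\text{for all }R,\qquad s_i\in S_i(U_i(s_i))\quad\text{almost surely}.
\end{equation}
\end{enumerate}
In case (I), $\rho_2\le R_0\le\rho_1$ and $\pi_i=v_i(R_0)$. In case (II), $\pi_i=M_i(T)/\Phi(T)>0$ for every $i$.
\end{teo}

\begin{proof}
\emph{Sufficiency of (I).} Since $G_i(R_0)=1$, Lemma~\ref{l:br} and (c) give $\pi_i=v_i(R_0)$. If $p_i=1$, then by (a) almost every offer of $P_i$ is accepted for sure and has profit $v_i(R_0)$. If $p_i<1$, then $\pi_i=0$ by (b). In that case, by (a) and (b), almost every offer either is never accepted or has zero profit. So the profile is an equilibrium. Some $p_i$ is positive and one of $p_1,p_2$ is less than $1$, so (a) and (b) also give $\rho_2\le R_0\le\rho_1$.

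\emph{Sufficiency of (II).} The $F_i$ are continuous, so $q_i=G_i$. By \eqref{e:slack}, $G_iv_i\le M_i(T)/\Phi(T)$ on $]-\infty,T]$, with equality where $i$ is active. The bound extends beyond $T$ because $v_i$ is nonincreasing. The index $i$ is active at every point of the support of $F_i$. Hence almost every offer attains $\pi_i=M_i(T)/\Phi(T)$.

\emph{Necessity.} Consider an equilibrium. Put $G=\prod_iF_i$ and $R_0=\inf\{R:G(R)>0\}$.

\emph{Case 1: $R_0>-\infty$.} Suppose that $\pi_i>0$. If $F_i(R)>0$ for some $R<R_0$, then $G_i(R)=0$, and $P_i$ would make offers earning $0$ with positive probability. Thus $F_i(R_0-)=0$. For every $R>R_0$, she therefore has best responses with level in $[R_0,R]$, whence $\pi_i\le G_i(R)v_i(R_0)$. Letting $R\downarrow R_0$ gives $G_i(R_0)>0$.

If two Principals had positive payoffs, we would get $G(R_0)>0$, and they would tie at the highest level $R_0$ with positive probability. Lemma~\ref{l:br} excludes this. On the other hand, $G_i>0$ on $]R_0,\infty[$, so the same lemma gives $\pi_i>0$ whenever $\rho_i>R_0$. We conclude that $\rho_2\le R_0$.

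For $j\ge2$, an offer of level greater than $R_0$ is accepted with positive probability and has negative profit. Since $\pi_j\ge0$, this gives $F_j(R_0)=1$. An offer of $P_1$ of level greater than $R_0$ is then accepted for sure and can be profitably lowered, so $F_1(R_0)=1$. Hence the highest level is almost surely $R_0$.

Lemma~\ref{l:br} now gives $\pi_i\ge v_i(R_0)$. Since $\pi_i$ is the expected payoff of $P_i$, we also have $\pi_i\le p_iv_i(R_0)$. This proves (b) and $\pi_i=v_i(R_0)$, and (c) follows from Lemma~\ref{l:br}. If $p_i>0$, then $q_i(R_0)>0$, and almost every offer of level $R_0$ satisfies $q_i(R_0)W_i(s_i)=v_i(R_0)$. Thus $W_i(s_i)\ge v_i(R_0)$, which gives (a).

\emph{Case 2: $R_0=-\infty$.} Now every $F_i$ is positive on $\R$, so every $\pi_i$ is positive. We will use the following observation twice:
\begin{equation}\label{e:obs}
\text{if }G_i(R)v_i(R)=\pi_i,\text{ then $G_i$ is not constant on any interval }]R-\varepsilon,R].
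\end{equation}
Indeed, $G_iv_i$ would otherwise exceed $\pi_i$ to the left of $R$.

Suppose that $F_i$ has an atom at $R$, so that $G_i(R)v_i(R)=\pi_i$, and let $j\ne i$. By Lemma~\ref{l:br}, $F_j$ has no atom at $R$. Since $G_j(R-)<G_j(R)$ and $\pi_j>0$, we have $G_j(R-)v_j(R)<\pi_j$. By continuity of $v_j$, it follows that $G_jv_j<\pi_j$ on some interval $]R-\varepsilon,R[$. Hence $F_j$ is constant on $]R-\varepsilon,R]$. This holds for all $j\ne i$ and contradicts \eqref{e:obs}.

So all the $F_i$ are continuous, and $G_iv_i=\pi_i$ on the support of $F_i$. This support therefore lies in $]-\infty,\rho_i[$. Let $T$ be the largest point of the union of the supports. This union has no gap below $T$, since \eqref{e:obs} would fail at the right end of a gap. Thus $G$ is strictly increasing on $]-\infty,T]$.

We have $Gv_i\le\pi_iF_i$, with equality on the support of $F_i$. The largest point $r\le R$ of this support satisfies $F_i(r)=F_i(R)$. Consequently,
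\[
\max_{r\le R}G(r)v_i(r)=\pi_iF_i(R).
\]
Put $\kappa=(\prod_j\pi_j)^{1/(n-1)}$ and $\Phi=G/\kappa$ on $]-\infty,T]$. Then $M_i=\pi_iF_i/\kappa$ tends to $0$ at $-\infty$, and $\prod_iM_i=\kappa^{n-1}G/\kappa^n=\Phi$. So $\Phi$ solves \eqref{e:E}. Lemmas~\ref{l:br} and~\ref{l:two} give the rest of (II).
\end{proof}

\subsection{Existence and uniqueness of equilibria}

To construct equilibria we need optimal contracts, as in \cite[Assumption~2.8]{BHM}. Sufficient conditions are given in \cite[Appendices~B and~C]{BHM}.

\begin{assumption}\label{a:sol}
For every $i$ and every $R\le\rho_i$, the set $S_i(R)$ is nonempty.
\end{assumption}

\begin{prop}\label{p:comp}
Under Assumption~\ref{a:sol}, for every bias there is a competitive equilibrium with $R_0=\rho_2$. If $\rho_1>\rho_2$, then:
\begin{enumerate}[label=(\roman*)]
\item a number $R_0\in[\rho_2,\rho_1[$ is the level of a competitive equilibrium if and only if $R_0\le\max_{j\ge2}\bar R_j$;
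\item $\rho_1$ is the level of a competitive equilibrium if and only if it is the level of a pure one.
\end{enumerate}
\end{prop}

\begin{proof}
If $\rho_1=\rho_2$, let $P_1$ and $P_2$ play elements of $S_1(\rho_1)$ and $S_2(\rho_2)$, and let the others offer less. This is an equilibrium by Theorem~\ref{t:pure}. If $\rho_1>\rho_2$, the first claim follows from (i), because $\rho_2<\bar R_2$.

(i): Let $R_0\le\bar R_j$ with $j\ge2$. Let $P_1$ play an element of $S_1(R_0)$. Let $P_j$ draw $R<R_0$ with the continuous distribution function $v_1(R_0)/v_1(R)$ and offer $(u_j^{-1}(R+\underline c_j),\underline a_j)$, which has level $R$. Let the others make any fixed offers below $R_0$. Then $p_1=1$, $G_1v_1\le v_1(R_0)$, and $G_i=0$ below $R_0$ for $i\ge2$. So (a)--(c) hold.

Conversely, (c) gives $G_1(R)<1$ for all $R<R_0$. Hence the rivals of $P_1$ have offers above every such $R$.

(ii): If $R_0=\rho_1$, then (a) gives $p_1=1$ and (c) gives $G_1(R_0-)=0$. Almost every realization of the profile then satisfies the conditions of Theorem~\ref{t:pure}. The converse is clear.
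\end{proof}

We turn to dispersed equilibria. Under Assumption~\ref{a:sol}, every solution of \eqref{e:E} comes from an equilibrium. Indeed, choose $\sigma_i(R)\in S_i(R)$ for each $R<\rho_i$. The map $\sigma_i$ is measurable because $(U_i,W_i)(\sigma_i(R))=(R,V_i(R))$, and we take for $\mu_i$ the image under $\sigma_i$ of the law $F_i$ in \eqref{e:F}. It remains to count the solutions.

Put $y_i=-u_i^{-1}$. By Proposition~\ref{p:V}, $v_i\sim y_i\to+\infty$ at $-\infty$. We consider a balance condition,
\begin{equation}\label{e:B}\tag{$B$}
\lim_{R\to-\infty}\frac{y_i(R)^{n-1}}{\prod_{j=1}^ny_j(R)}=0\quad\text{for every }i,
\end{equation}
and a regularity condition,
\begin{equation}\label{e:M}\tag{$M$}
\text{for some $k$, every $y_j/y_k$ is asymptotically equivalent at $-\infty$ to a positive nondecreasing function.}
\end{equation}
Condition \eqref{e:M} holds if all the ratios $y_i/y_j$ are monotone near $-\infty$. Both conditions hold if $u_1=\dots=u_n$. Neither involves the outcomes, the costs or the bias.

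\begin{teo}\label{t:disp}
Let $T<\rho_2$.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{e:B} holds, then \eqref{e:E} has a solution.
\item If \eqref{e:M} holds, then \eqref{e:E} has at most one solution, and it has none when \eqref{e:B} fails.
\end{enumerate}
Consequently, under \eqref{e:M} and Assumption~\ref{a:sol}, dispersed equilibria exist if and only if \eqref{e:B} holds. In that case, each $T<\rho_2$ corresponds to exactly one profile of equilibrium distributions $(F_1,\dots,F_n)$.
\end{teo}

Part (i) is proved in Section~\ref{s:scheme}. For both parts, define on $]-\infty,\rho_n[$
\[
\bar\Phi=\Big(\prod_jv_j\Big)^{-1/(n-1)},\qquad B_i=\bar\Phi\,v_i.
\]
Then $\prod_iB_i=\bar\Phi$, and \eqref{e:B} says that every $B_i$ tends to $0$ at $-\infty$. Part (ii) relies on a comparison principle.

\begin{lem}\label{l:compare}
Let $\Phi$ and $\tilde\Phi$ solve \eqref{e:E}. Put $w_i=\ln(M_i/\tilde M_i)$ and $D=\ln(\Phi/\tilde\Phi)=\sum_iw_i$. Then, for every $L\le T$, we have $D\le\max_iw_i(L)$ on $[L,T]$.
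\end{lem}

\begin{proof}
If $i$ is active for $\tilde\Phi$ at $R$, then $w_i(R)\ge D(R)$. This has two consequences. First, at every point, $w_i\ge D$ for at least two indices. Second, near any point where $w_i<D$, the function $\tilde M_i$ is constant, so $w_i$ is nondecreasing. In addition, $M_i(R)=\max\{M_i(L),\max_{[L,R]}\Phi v_i\}$ and the same formula for $\tilde M_i$ give
\begin{equation}\label{e:run}
w_i(R)\le\max\Big\{w_i(L),\ \max_{[L,R]}D\Big\},\qquad L\le R\le T.
\end{equation}

Let $d_0=\max_iw_i(L)$, so that $D(L)\le d_0$. Suppose that $d:=\max_{[L,T]}D>d_0$. For $t\in\,]d_0,d]$, let $R_t$ be the first point of $[L,T]$ where $D=t$. Then $R_t\uparrow R_d$ as $t\uparrow d$, and \eqref{e:run} gives $w_i(R_t)\le t$ for all $i$.

At $R_d$, at least two indices therefore satisfy $w_i=d$. Every other index satisfies $w_i<D$, so its $w_i$ is nondecreasing near $R_d$. For $t<d$ close to $d$ we obtain
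\[
d-t=\sum_i\big(w_i(R_d)-w_i(R_t)\big)\ge2(d-t),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:disp}(ii)]
Let $\Phi$ be a solution. Near $-\infty$, put $z_i=\ln\big(M_i/(\Phi v_i)\big)\ge0$. Equation \eqref{e:E} gives
\begin{equation}\label{e:z}
\ln\frac{\Phi}{\bar\Phi}=-\frac1{n-1}\sum_jz_j\le0,\qquad \ln\frac{M_i}{B_i}=z_i-\frac1{n-1}\sum_jz_j.
\end{equation}
By \eqref{e:M}, we have $(v_j/v_k)(r)\le(1+o(1))(v_j/v_k)(R)$ as $R\to-\infty$, uniformly in $r\le R$. Multiplying by $\Phi(r)v_k(r)$ and maximizing over $r\le R$ yields
\begin{equation}\label{e:zk}
z_j\le z_k+o(1)\quad\text{for every }j.
\end{equation}
By Lemma~\ref{l:two}, two of the $z_j$ vanish at each point. So $\sum_jz_j\le(n-2)z_k+o(1)$, and \eqref{e:z} gives
\begin{equation}\label{e:key}
\ln\frac{M_k}{B_k}\ge\frac{z_k}{n-1}-o(1).
\end{equation}
Since $M_k\to0$, we get $B_k\to0$. By \eqref{e:M}, each ratio $B_j/B_k=v_j/v_k$ is bounded near $-\infty$. Hence \eqref{e:B} holds.

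For large integers $\nu$, let $L_\nu$ maximize $B_k$ on $]-\infty,-\nu]$. This sequence does not depend on $\Phi$. Since $\Phi\le\bar\Phi$, we have $M_k(L_\nu)\le B_k(L_\nu)$. Then \eqref{e:key} gives $z_k(L_\nu)\to0$, and \eqref{e:zk} gives $z_j(L_\nu)\to0$ for all $j$. By \eqref{e:z}, $M_j(L_\nu)/B_j(L_\nu)\to1$.

The same holds for any other solution $\tilde\Phi$, so $w_j(L_\nu)\to0$ for all $j$. Lemma~\ref{l:compare} yields $\Phi\le\tilde\Phi$, and equality follows by symmetry.
\end{proof}

In the game of \cite{BHM} itself, no condition on the tails is needed.

\begin{cor}
Let $n=2$ and suppose that Assumption~\ref{a:sol} holds. For every bias, the distributions of the dispersed equilibria are exactly
\[
F_1(R)=\frac{V_2(T)}{V_2(R)},\qquad F_2(R)=\frac{V_1(T)}{V_1(R)}\qquad(R\le T),
\]
with $T<\rho_2$. The set of nonzero equilibrium payoff vectors is $\{(v_1(T),v_2(T)):T<\rho_1,\ T\le\bar R_2\}$.
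\end{cor}

\begin{proof}
By Lemma~\ref{l:two} and \eqref{e:slack}, any solution has $M_1=1/v_2$ and $M_2=1/v_1$. Conversely, $\Phi=1/(v_1v_2)$ is a solution. Now apply Theorem~\ref{t:main} and Proposition~\ref{p:comp}.
\end{proof}

\subsection{Computation of dispersed equilibria}\label{s:scheme}

Fix $T<\rho_2$. For a large integer $\nu$, consider the grid $r_\ell=T-\nu+\ell/\nu$, $0\le\ell\le\nu^2$. Start from $\Phi^0=\bar\Phi(r_0)$ and $M_i^0=B_i(r_0)$. For $\ell\ge1$:
\begin{enumerate}
\item let $\Phi^\ell$ be the largest root $h$ of $h=\prod_i\max\{M_i^{\ell-1},\,h\,v_i(r_\ell)\}$;
\item set $M_i^\ell=\max\{M_i^{\ell-1},\,\Phi^\ell v_i(r_\ell)\}$ for every $i$.
\end{enumerate}
The scheme uses only the values of the individual problems on the grid. The next result proves Theorem~\ref{t:disp}(i).

\begin{prop}
Suppose that \eqref{e:B} holds. Then the scheme is well defined. As $\nu\to\infty$, its piecewise affine interpolations are relatively compact for locally uniform convergence on $]-\infty,T]$, and every limit point gives a solution of \eqref{e:E}. If \eqref{e:M} also holds, the whole sequence converges.
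\end{prop}

\begin{proof}
\emph{Step 1: the discrete system.} We show by induction that
\begin{equation}\label{e:disc}
\Phi^\ell=\prod_iM_i^\ell,\qquad M_i^\ell=\max_{\ell'\le\ell}\Phi^{\ell'}v_i(r_{\ell'}),
\end{equation}
and that $M_i^\ell=\Phi^\ell v_i(r_\ell)$ for at least two indices. This is clear for $\ell=0$. For $\ell\ge1$, put
\[
\varphi(h)=h^{-1}\prod_i\max\{M_i^{\ell-1},h\,v_i(r_\ell)\}.
\]
We have $\varphi(\Phi^{\ell-1})=1$ because the $v_i$ are nonincreasing. We have $\varphi(+\infty)=+\infty$ because $v_1(r_\ell),v_2(r_\ell)>0$. So the largest root $\Phi^\ell$ exists, and $\varphi>1$ to its right. If $\Phi^\ell v_i(r_\ell)\ge M_i^{\ell-1}$ held for at most one index, $\varphi$ would be nonincreasing near $\Phi^\ell$, which is impossible. This completes the induction. In particular,
\begin{equation}\label{e:dslack}
v_i(r_\ell)\prod_{j\ne i}M_j^\ell\le1\quad\text{for all }i,\text{ with equality for at least two indices.}
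\end{equation}

\emph{Step 2: bounds.} Fix $R_*<\rho_n$ such that $T-R_*$ is a positive integer. Then $R_*$ is a grid point for all large $\nu$. For $r_\ell\le R_*$, \eqref{e:disc} gives $\Phi^\ell\ge(\Phi^\ell)^n\prod_iv_i(r_\ell)$, that is, $\Phi^\ell\le\bar\Phi(r_\ell)$. Hence
\begin{equation}\label{e:tight}
M_i^\ell\le\max_{r\le r_\ell}B_i(r)\qquad\text{if }r_\ell\le R_*.
\end{equation}
For each $j$, equality holds in \eqref{e:dslack} for some $i\ne j$. Together with \eqref{e:tight}, this bounds $M_j^\ell$ away from zero on compact subsets of $]-\infty,R_*]$, uniformly in $\nu$. By monotonicity the lower bound extends up to $T$. Using \eqref{e:dslack} with $i\in\{1,2\}\setminus\{j\}$ and $v_i(r_\ell)\ge v_i(T)>0$, we then bound $M_j^\ell$ from above on $[R_*,T]$.

\emph{Step 3: equicontinuity.} Given $j$, choose $i\ne j$ with equality in \eqref{e:dslack} at step $\ell-1$. Then
\[
\frac{M_j^{\ell-1}}{M_j^\ell}\ge\prod_{j'\ne i}\frac{M_{j'}^{\ell-1}}{M_{j'}^\ell}\ge\frac{v_i(r_\ell)}{v_i(r_{\ell-1})}
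=1-\big(v_i(r_{\ell-1})-v_i(r_\ell)\big)\prod_{j'\ne i}M_{j'}^{\ell-1}.
\]
By Step 2, $0\le M_j^\ell-M_j^{\ell-1}\le C\sum_i(v_i(r_{\ell-1})-v_i(r_\ell))$, with $C$ independent of $\nu$ and $\ell$. As the $v_i$ are continuous, the Arzel\`a--Ascoli theorem gives relative compactness.

\emph{Step 4: the limit.} Let $(M_i)$ be a limit point and put $\Phi=\prod_iM_i$. These functions are continuous and positive. By \eqref{e:tight} and \eqref{e:B}, each $M_i$ tends to $0$ at $-\infty$. By \eqref{e:disc}, $M_i(R)=\max\{M_i(L),\max_{[L,R]}\Phi v_i\}$ for $L<R$. Letting $L\to-\infty$ gives $M_i(R)=\max_{r\le R}\Phi(r)v_i(r)$.

By \eqref{e:dslack} and continuity, at every $R$ some index $i$ satisfies $\Phi(R)v_i(R)=M_i(R)>0$. For $r<R$ we then have $\Phi(R)v_i(R)\ge\Phi(r)v_i(r)>\Phi(r)v_i(R)$. So $\Phi$ is strictly increasing and solves \eqref{e:E}. Under \eqref{e:M}, the limit point is unique by Theorem~\ref{t:disp}(ii).
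\end{proof}

\subsection{Affine utility functions}

Let $u_i(x)=\alpha_ix+\beta_i$ with $\alpha_i>0$, and let each $\Xi_i$ be stable under adding constants. Translating contracts gives $V_i(R)=(\rho_i-R)/\alpha_i$. Conditions \eqref{e:B} and \eqref{e:M} hold, and the unique solution can be written down.

Suppose that $\rho_1>\dots>\rho_n$. For $2\le m\le n$, let $t_m$ be the unique solution $t\le\rho_m$ of
\[
\sum_{j<m}\frac{\rho_m-t}{\rho_j-t}=m-2.
\]
The left side decreases from $m-1$ to $0$. Replacing $\rho_m$ by $\rho_{m-1}$ in the numerators shows that $t_n<\dots<t_2=\rho_2$. Put $t_1=t_2$ and $t_{n+1}=-\infty$. Let $\Phi$ be the continuous function on $]-\infty,\rho_2[$ that equals $\bar\Phi$ below $t_n$ and is proportional to $\prod_{j\le m}(\rho_j-R)^{-1/(m-1)}$ on $]t_{m+1},t_m[$.

On this last interval, $\Phi'/\Phi=\lambda:=\frac1{m-1}\sum_{j\le m}(\rho_j-R)^{-1}$. By the definitions of $t_m$ and $t_{m+1}$, we have $(\rho_i-R)^{-1}<\lambda$ for $i\le m$, and $(\rho_i-R)^{-1}>\lambda$ for $i>m$ as long as $R<\rho_i$. Hence $\Phi v_i$ increases up to $t_i$ and is nonincreasing afterwards. The logarithmic derivative of $\prod_iM_i$ is therefore $m\lambda-(m-1)\lambda=\lambda$. Since $\prod_iM_i=\Phi$ below $t_n$, the function $\Phi$ solves \eqref{e:E} for every $T<\rho_2$. The level of $P_i$ has support $]-\infty,\min\{T,t_i\}]$.

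For instance, take $\alpha_i=1$, $(\rho_1,\rho_2,\rho_3)=(6,3,2)$ and $T=5/2$. Then $t_3=0$ and the payoffs are $(7/2,\,1/2,\,7/36)$. The third Principal makes a profit although her rivals' offers extend beyond her break-even level.

\section{Examples}\label{s:ex}

\subsection{Exponential utilities}
Let $u_i(x)=1-e^{-\eta_ix}$ with $\eta_i>0$, let $A_i=[0,1]$, and let $c_i$ be continuous. Let $X_i$ be Poisson with mean $1+a$. Remark~\ref{r:dom} applies with $g(x)=2^x/x!$. The contracts $X_i+t$ are unbounded, so their upper gap is zero. As $t$ ranges over $\R$, the Agent's optimal value takes every value in $]-\infty,\bar R_i[$. Thus $(H_i')$ fails at \emph{every} attainable level and \cite[Theorem~2.6]{BHM} does not apply, whereas Theorems~\ref{t:pure} and~\ref{t:main} do. Since $y_i(R)=\ln(1-R)/\eta_i$, conditions \eqref{e:B} and \eqref{e:M} hold for all $n$ and all $\eta_i$.

\subsection{Utilities with power tails}
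Suppose that Assumptions~\ref{a:main} and~\ref{a:sol} hold and that $u_i(x)\sim-\kappa_i|x|^{\theta_i}$ as $x\to-\infty$, with $\kappa_i>0$ and $\theta_i\ge1$. Then $y_i(R)\sim(|R|/\kappa_i)^{1/\theta_i}$, and \eqref{e:M} holds with $k$ minimizing $\theta_k$. By Theorem~\ref{t:disp}, dispersed equilibria exist if and only if
\[
(n-1)\max_i\frac1{\theta_i}<\sum_{j=1}^n\frac1{\theta_j}.
\]
For $n=3$ this is the strict triangle inequality for the numbers $1/\theta_i$. Two Principals with $\theta_1=\theta_2=2$ have a continuum of equilibria in which both make a profit. Such equilibria still exist after the entry of a third Principal with $\theta_3>1$. They all disappear if $\theta_3=1$, however poor her outcome is.

\subsection{An Agent who may have no optimal action}\label{s:counter}
The outbidding hypothesis of Theorem~\ref{t:pure} cannot simply be deleted. Take two identical Principals, with $u(x)=-e^{-x}$, $A=[0,1]$, $c(a)=a$ and bias $(1/2,1/2)$. The outcomes are $x_0=-1$ and $x_k=1+1/k$ for $k\ge1$. Put $b_k=1-2^{-k}(1-1/k)$ for $k\ge2$. The law of $X$ is
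\[
\P^1=\sum_{k\ge1}2^{-k}\delta_{x_k},\qquad \P^b=\delta_{x_0}\ \text{ for } b\le b_2,\qquad \P^b=(1+2^{-k})\P^1-2^{-k}\delta_{x_k}\ \text{ for }b\in\,]b_k,b_{k+1}].
\]
All contracts with $\xi$ and $u(\xi)$ integrable under $\P^1$ are allowed. Every requirement of Assumption~\ref{a:main} holds except the existence of optimal actions.

Only the actions $0$ and $1$ can be optimal, since any other action has a cheaper one with the same law. Write $e_k=u(w(x_k))<0$ and $\bar e=\E^1[u(\xi)]$. The action $1$ is optimal if and only if
\[
e_0\le\bar e-1\qquad\text{and}\qquad e_k\ge\bar e+1-1/k\quad\text{for all }k\ge2.
\]
This forces $\bar e\le-1$, that is, a level of at most $-2$. The level $-2$ is attained by the offer $s$ with $e_0=-2$, $e_1=2\ln2-3$ and $e_k=-1/k$ for $k\geq2$.

Any other offer of level $-2$ with action $1$ has $e_k\ge-1/k$ for $k\ge2$ and the same mean $\bar e$. It costs at least as much as $s$, because $u^{-1}$ is convex and $e_1<-1/2$ in $s$. The expected wage of $s$ is less than $\sum_k2^{-k}(k-1)=1$, so $W(s)>0$. Finally, an offer of level at least $-2$ with action $0$ has profit at most $\ln2-1<0$. Hence $(s,s)$ is a pure equilibrium in which both Principals make a profit, contrary to \eqref{e:pure}.

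\section{Conclusion}\label{s:concl}

Profit sharing replaces the upper-gap assumption in the characterization of pure equilibria, and it makes the individual value functions continuous. With this, all mixed equilibria can be described. Those in which the Agent's utility is bounded below are competitive. The others are dispersed, and under \eqref{e:M} we know exactly when they exist and how many there are.

Two limitations remain. Without \eqref{e:M}, Theorem~\ref{t:main} still holds and \eqref{e:B} is still sufficient for existence, but for $n\ge3$ we claim neither its necessity nor uniqueness. Also, as in the theory of \cite{BHM}, the Agent has no outside option and wages have no floor. Dispersed equilibria depend on this, since they use arbitrarily low offers.

\appendix
\section{The value function of the standard Principal-Agent problem}\label{s:app}

We prove Proposition~\ref{p:V}, omitting the index $i$. A continuity result under a uniform upper gap is given in \cite[Lemma~A.4]{BHM}. The proof below needs neither a gap nor the existence of optimal contracts. By Assumption~\ref{a:main}(ii), $K:=\sup_a\E^a[X^+]$ is finite.

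\emph{Step 1: range and asymptotics.} By Jensen's inequality, an offer of level at least $R$ satisfies $u(\E^a[\xi])\ge R+\underline c$. Hence $R<\bar R$, and the profit is at most $K-u^{-1}(R+\underline c)$. Conversely, for $R<\bar R$, the offer $(u^{-1}(R+\underline c),\underline a)$ has level $R$. Therefore
\begin{equation}\label{e:sand}
\E^{\underline a}[X]\le V(R)+u^{-1}(R+\underline c)\le K,\qquad R<\bar R.
\end{equation}
So $V$ is finite on $]-\infty,\bar R[$, tends to $+\infty$ at $-\infty$, and tends to $-\infty$ at $\bar R$. The convex increasing function $u^{-1}$ is Lipschitz near $-\infty$, which gives the asymptotic formula.

\emph{Step 2: a moment bound.} Fix $m\ge0$, and let $\mathcal B$ be the set of offers whose level and profit are both at least $-m$. By \eqref{e:sand}, $W$ is bounded on $\mathcal B$.

Suppose that $u$ is not affine. Two tangent lines with different slopes give $u(x)\le C_0+\theta x-\kappa|x|$ for some $C_0\in\R$ and $\theta,\kappa>0$. On $\mathcal B$ we have $\E^a[\xi]\le K+m$ and $\E^a[u(\xi)]\ge\underline c-m$. Hence there is $C>0$ such that
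\begin{equation}\label{e:mom}
\E^a|\xi|\le C\qquad\text{for all }(\xi,a)\in\mathcal B.
\end{equation}

\emph{Step 3: strict monotonicity.} Let $R<\bar R$ and $h>0$, and choose $m>\max\{0,-R,-V(R)\}$. Then $V(R)$ is the supremum of $W$ over the offers in $\mathcal B$ of level at least $R$. Lowering such an offer by $h$ increases its profit by $\E^a[\psi(\xi)]$, where $\psi(x)=x-u^{-1}(u(x)-h)$ is continuous and positive. If $u$ is affine, $\psi$ is constant. Otherwise, \eqref{e:mom} and Markov's inequality give $\E^a[\psi(\xi)]\ge\frac12\min_{|x|\le2C}\psi(x)$. In both cases the gain has a uniform positive lower bound, so $V(R-h)>V(R)$.

\emph{Step 4: profit sharing is uniformly cheap.} Fix $m\ge0$ and $\varepsilon>0$, and put $Y=X+m$. We claim that there is $\delta>0$ such that
\begin{equation}\label{e:cheap}
\E^a[\xi^\delta-\xi]\le\varepsilon\qquad\text{for all }(\xi,a)\in\mathcal B.
\end{equation}
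If $u$ is affine with slope $\alpha$, the left side equals $\frac{\delta}{\alpha+\delta}(W(\xi,a)+m)$, and the claim follows from Step 2. Otherwise, fix $k\in\R$. On $\{\xi\ge Y\}$ we have $\xi^\delta\le\xi$. On $\{\xi<Y\}$ we have $\xi\le\xi^\delta\le Y$, and concavity and \eqref{e:share} give
\[
u'(k)\big(\min\{\xi^\delta,k\}-\xi\big)^+\le u(\xi^\delta)-u(\xi)\le\delta(Y-\xi).
\]
Thus $\xi^\delta-\xi\le(Y-k)^++\delta(Y-\xi)^+/u'(k)$ everywhere. By \eqref{e:mom},
\[
\E^a[\xi^\delta-\xi]\le\sup_b\E^b[(Y-k)^+]+\frac{\delta\,(K+m+C)}{u'(k)}.
\]
Choosing $k$ large and then $\delta$ small proves \eqref{e:cheap}.

\emph{Step 5: continuity.} Let $R\ge-m$ satisfy $V(R)>-m+2\varepsilon$. Take an offer of level at least $R$ with profit $W>-m+2\varepsilon$. By \eqref{e:gain} and \eqref{e:cheap}, there is an offer of level at least $R+\delta\varepsilon$ and profit at least $W-\varepsilon$. Hence $V(R+\delta\varepsilon)\ge V(R)-\varepsilon$.

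It follows that the nonincreasing function $\max\{V,-m\}$ drops by at most $2\varepsilon$ on every subinterval of $[-m,\infty[$ of length $\delta\varepsilon$. As $\varepsilon$ is arbitrary, this function is continuous on $[-m,\infty[$. As $m$ is arbitrary, $V$ is continuous on $]-\infty,\bar R[$. \qed

\end{document}
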